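\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\bg}{\bar{\gamma}}

\title{Steer-to-Detect Revisited:\\ A Short Proof of the Excess Type-II Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steer-to-Detect (\texttt{S2D}), due to Liang and Li, detects LLM-generated text with a plug-in likelihood-ratio test whose class prototypes are normalized moving averages. Its main guarantee bounds the excess Type-II error over the oracle test. The original proof combines a localized stochastic approximation argument with an estimate of the distance between the calibrated and oracle thresholds. We give a shorter proof in two steps. First, one vector recursion, valid on the whole sphere, controls the prototypes. Second, a direct comparison of the two rejection regions controls the power without estimating the threshold. The proof recovers the full theorem, needs no lower-mass, locality or step-size condition, and improves the stochastic term from $\sqrt{\rho\log(4T/\delta)}$ to $\rho\log(4T/\delta)$.
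\end{abstract}

\section{Introduction}

A detector of text generated by large language models (LLMs) should rarely accuse a human writer, and should lose little power in meeting this constraint. Liang and Li~\cite{liang2026} prove guarantees of both kinds for their detector \texttt{S2D}. It maps a text to the unit sphere through a steered observer model, estimates a mean direction for each class, and thresholds the resulting linear score. Their main theorem \cite[Theorem~3.3, stated formally in Appendix~G.2]{liang2026} bounds the power lost relative to an oracle that knows the mean directions.

The theorem faces two difficulties. The estimates follow a nonlinear random recursion whose target moves, and the threshold is itself random. The original proof, which is the only one we know, treats both by localization. It keeps the estimates in a small neighborhood of their targets, and then keeps the calibrated threshold in a small neighborhood of the oracle threshold. Much of its length, and several of its hypotheses, serve these two purposes. We therefore ask: \textbf{\textit{Can the error bound be read off directly from the update rule and the two rejection regions?}}

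\paragraph{Our Contributions.}
We show that it can. The tracking error $e_t$ of a prototype $u_t$ satisfies, everywhere on the sphere,
\[
e_{t+1}=(1-h)e_t+\tfrac h2\|e_t\|^2u_t+\text{martingale difference}+O(\rho^2+\eta),
\]
where $\rho$ is the averaging coefficient, $h$ is a constant multiple of $\rho$, and $\eta$ is the steering step size. After the accumulated noise is subtracted, a deterministic scalar induction remains.

For the test, suppose the score is accurate to within $r$. The plug-in test gives up some of the oracle's rejections and acquires others. Whatever the two thresholds are, the log-likelihood ratio at a point given up exceeds that at a point acquired by at most $2r$. This observation bounds the loss of power in a few lines.

Table~\ref{tab:compare} compares the two proofs. We use no lemma from~\cite{liang2026}. Our probabilistic tools are Hoeffding's inequality and Pinelis's vector version of it, whose short proof we reproduce.

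\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.13\linewidth}p{0.44\linewidth}p{0.32\linewidth}}
\toprule
\textbf{Step} & \textbf{Liang and Li~\cite{liang2026}} & \textbf{This paper}\\
\midrule
Dynamics & Local contraction lemma by compactness, Taylor expansion of the squared error, Young's inequality & One explicit vector recursion\\[2pt]
Noise & Freedman's inequality for increments truncated by bootstrap events & Pinelis's inequality, with no truncation\\[2pt]
Power & Integral decomposition, threshold localization from a lower-mass condition & One comparison of two sets\\[2pt]
Calibration & Dvoretzky--Kiefer--Wolfowitz inequality & Hoeffding's inequality at two points\\
\bottomrule
\end{tabular}
\caption{\textbf{Ingredients of the two proofs.}}
\label{tab:compare}
\end{table}

\subsection{Related Works}

\paragraph{Plug-in Neyman--Pearson Classification.}
The model, the theorem, and its division into tracking, calibration and power comparison come from~\cite{liang2026}. The power comparison there has the form developed by Tong~\cite{tong2013} and Zhao et al.~\cite[Proposition~2.4]{zhao2016}. These works locate the threshold using a lower bound on the null mass near it, called the detection condition. Our comparison adapts the textbook proof of the Neyman--Pearson lemma~\cite{lehmann2005}: the likelihood ratio is compared with its supremum over the lost rejections, instead of with the oracle threshold. Bounding excess risk by a uniform error times the mass of a margin is a standard idea for plug-in classifiers~\cite{audibert2007}.

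\paragraph{Stochastic Approximation under Drift.}
Writing a normalized update as a tangent step plus a second-order remainder goes back at least to Oja~\cite{oja1982}. Tracking bounds made of an initialization term, a noise term and a drift term are well known~\cite{kumar2019,cutler2023}. Separating off the linearly filtered noise is also standard; see Khodadadian~\cite{khodadadian2026} for a recent treatment of affine recursions. We combine these devices with the inequality of Pinelis~\cite{pinelis1994}. They suffice here because the nonlinear part of the mean tangent step is exactly $\frac h2\|e_t\|^2u_t$.

\section{The Method: Steer-to-Detect (\texttt{S2D})}\label{sec:method}

We recall the setting analyzed in \cite[Appendix~G]{liang2026}.

\paragraph{Problem Formulation.}
A text $X$ is either human-written (class $0$, the null) or LLM-generated (class $1$). A steering vector $\mathbf v$ determines a representation $f_{\theta,\mathbf v}(X)\in\mathbb S^{d-1}$, where $d\ge2$. In class $c$, this representation is modeled by the von Mises--Fisher law $\mathrm{vMF}(\mu_c(\mathbf v),\kappa)$, with $\kappa>0$ and $\|\mu_c(\mathbf v)\|=1$. The law $\mathrm{vMF}(\mu,\kappa)$ has density $C_d(\kappa)e^{\kappa\langle\mu,z\rangle}$ on the sphere and mean $A\mu$, where $A=A_d(\kappa)\in(0,1)$.

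\subsection{Phase I: Tracking the Mean Directions}

Training produces steering vectors $\mathbf v_0,\dots,\mathbf v_T$, with step size $\eta$, and unit prototypes $\hmu_{c,t}$. Let $\cF_t$ be the training history up to iteration $t$, and put $\mu_{c,t}=\mu_c(\mathbf v_t)$. For $\rho\in(0,1]$, the prototypes are updated by\footnote{If the denominator vanishes, which requires $\rho\ge1/2$, keep the old prototype.}
\begin{equation}\label{eq:update}
\hmu_{c,t+1}=\frac{(1-\rho)\hmu_{c,t}+\rho\bar z_{c,t}}{\|(1-\rho)\hmu_{c,t}+\rho\bar z_{c,t}\|},
\end{equation}
where $\bar z_{c,t}$ averages $f_{\theta,\mathbf v_t}$ over a fresh, nonempty mini-batch from class $c$. Under the vMF model,
\begin{equation}\label{eq:batch}
\|\bar z_{c,t}\|\le1,\qquad \E[\bar z_{c,t}\mid\cF_t]=A\mu_{c,t}.
\end{equation}
As in~\cite{liang2026}, the update of $\mathbf v_t$ enters the analysis only through a bound on the drift of $\mu_{c,t}$.

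\subsection{Phase II: The Calibrated Test}

Fix $t$ and condition on training. Both tests below depend on a text only through its representation, so we work on the sphere and write $\Pp_c=\mathrm{vMF}(\mu_{c,t},\kappa)$. The oracle and plug-in scores are
\[
\cS_t(z)=\kappa\langle\mu_{1,t}-\mu_{0,t},z\rangle,\qquad
\hS_t(z)=\kappa\langle\hmu_{1,t}-\hmu_{0,t},z\rangle .
\]
Thus $d\Pp_1=e^{\cS_t}d\Pp_0$ and $\cS_t\le2\kappa$. Let $Z_1,\dots,Z_{n_2}$ be the representations of i.i.d.\ human-written texts that are independent of training. For a level $\alpha\in(0,1)$, set
\[
\tau_t^\star=\inf\{\tau:\Pp_0(\cS_t>\tau)\le\alpha\},\qquad
\htau_t=\inf\Big\{\tau:\frac1{n_2}\sum_{i=1}^{n_2}\mathbf 1\{\hS_t(Z_i)>\tau\}\le\alpha\Big\}.
\]
Each test rejects when its score exceeds its threshold. The excess Type-II error is
\[
\mathcal E_t=\Pp_1(\hS_t\le\htau_t)-\Pp_1(\cS_t\le\tau_t^\star).
\]

\section{Theoretical Analysis}

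We state the Type-I guarantee first, since the Type-II guarantee uses it. Complete proofs are in Appendix~\ref{app:proofs}. Throughout, $\delta\in(0,1)$, $T\ge1$, and
\[
\Delta=\sqrt{\frac{\log(2/\delta)}{2n_2}}.
\]

\paragraph{Type-I Error Control.}
The following is \cite[Theorem~3.1]{liang2026} without its additional term $1/n_2$.

\begin{theorem}[Type-I Error Control]\label{thm:type1}
Condition on training, and suppose that $\hS_t$ has a continuous distribution under the null. With probability at least $1-\delta$ over the calibration sample, $|\Pp_0(\hS_t>\htau_t)-\alpha|\le\Delta$.
\end{theorem}

\paragraph{Excess Type-II Error.}
The rate depends on a margin exponent $\bg$, for which the null probability of $|\cS_t-\tau_t^\star|\le\varepsilon$ is $O(\varepsilon^{\bg})$.

\begin{theorem}[Excess Type-II Error (informal)]\label{thm:informal}
In the vMF model, suppose that the mean directions move by $O(\eta)$ per step and that the prototypes start within distance $3/2$ of them. For each fixed $0\le t\le T$, with probability at least $1-2\delta$,
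\[
\mathcal E_t\le
\mathcal O\Bigg(\underbrace{\Big(\big(1-\tfrac{A\rho}{8}\big)^t+\rho\log\frac{4T}\delta+\frac{\eta^2}{\rho^2}\Big)^{\frac{1+\bg}2}}_{\text{Estimation Error}}
+\underbrace{\sqrt{\frac{\log(2/\delta)}{n_2}}}_{\text{Calibration Error}}\Bigg).
\]
\end{theorem}

Theorem~\ref{thm:formal} is the formal statement, and Remark~\ref{rem:full} checks that it implies the theorem of~\cite{liang2026}. The stochastic term improves because we apply concentration to the error vector, whereas the original proof applies it to the squared norm.

\section{Discussion}

The guarantee for \texttt{S2D} follows from a global recursion for the prototypes and a comparison of two rejection regions. Neither step is specific to the vMF family. The first uses only~\eqref{eq:batch} together with the drift and initialization bounds, and the second holds for any bounded likelihood ratio.

The modeling limitations of the original theorem remain. Mini-batches are fresh, so repeated passes over a finite training set are not covered. The oracle uses the current steering vector, so the result says nothing about the optimality of that vector. We have not tried to optimize the constants.

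\appendix

\section{Omitted Theoretical Details and Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:type1}}

\begin{proof}
Let $F(\tau)=\Pp_0(\hS_t>\tau)$, and let $\widehat F$ be its empirical version. Both are nonincreasing, and $F$ is continuous. For fixed $q$, Hoeffding's inequality~\cite{hoeffding1963} says that each of the events $\widehat F(q)\ge F(q)+\Delta$ and $\widehat F(q)\le F(q)-\Delta$ has probability at most $e^{-2n_2\Delta^2}=\delta/2$.

If $\alpha-\Delta>0$, choose $q$ with $F(q)=\alpha-\Delta$. Except with probability $\delta/2$ we have $\widehat F(q)<\alpha$, so $\htau_t\le q$ and $F(\htau_t)\ge\alpha-\Delta$. If $\alpha+\Delta<1$, choose $q'$ with $F(q')=\alpha+\Delta$. Except with probability $\delta/2$ we have $\widehat F(q')>\alpha$, so $\htau_t\ge q'$ and $F(\htau_t)\le\alpha+\Delta$. In each omitted case the corresponding bound is trivial.
\end{proof}

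\subsection{Formal Statement for Theorem~\ref{thm:informal}}

\paragraph{Assumptions.}
The constants below are deterministic, and the conditions hold almost surely.

\begin{assumption}[vMF Model]\label{as:model}
For every $\mathbf v$ and $c\in\{0,1\}$, the law of $f_{\theta,\mathbf v}(X)$ in class $c$ is $\mathrm{vMF}(\mu_c(\mathbf v),\kappa)$.
\end{assumption}

\begin{assumption}[Drift and Initialization]\label{as:drift}
For both classes, $\|\mu_{c,s+1}-\mu_{c,s}\|\le C_\mu\eta$ for $0\le s<T$, and $\|\hmu_{c,0}-\mu_{c,0}\|\le3/2$.
\end{assumption}

\begin{theorem}[Mean Direction Tracking]\label{thm:tracking}
Let Assumptions~\ref{as:model} and~\ref{as:drift} hold, and put
\[
\sigma=\frac1A\Big(16\sqrt{\rho\log(4T/\delta)}+C_\mu\frac\eta\rho\Big).
\]
With probability at least $1-\delta$, for both classes and all $0\le t\le T$,
\[
\|\hmu_{c,t}-\mu_{c,t}\|\le(1-A\rho/8)^t\|\hmu_{c,0}-\mu_{c,0}\|+128\sigma .
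\]
\end{theorem}

The proof is in Appendix~\ref{app:tracking}. Turning this estimate into a bound on power requires one more assumption.

\begin{assumption}[Margin]\label{as:margin}
There are $C_0,\bg,\varepsilon_0>0$ such that, at the iteration $t$ under consideration, $\Pp_0(|\cS_t-\tau_t^\star|\le\varepsilon)\le C_0\varepsilon^{\bg}$ for $0\le\varepsilon\le\varepsilon_0$.
\end{assumption}

Taking $\varepsilon=0$ shows that $\cS_t$ has no atom at $\tau^\star_t$, so $\Pp_0(\cS_t>\tau_t^\star)=\alpha$.

\begin{theorem}[Formal Statement of Theorem~\ref{thm:informal}]\label{thm:formal}
Let $\rho\in(0,1]$, $\eta\ge0$ and $0\le t\le T$, and let Assumptions~\ref{as:model}--\ref{as:margin} hold. Put
\[
B_t=(1-A\rho/8)^t+\rho\log(4T/\delta)+\eta^2/\rho^2 .
\]
With probability at least $1-2\delta$ over training and calibration,
\[
\mathcal E_t\le C B_t^{(1+\bg)/2}+e^{2\kappa}\Delta,
\]
where $C$ depends only on $\kappa,A,C_\mu,C_0,\bg$ and $\varepsilon_0$.
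\end{theorem}

\begin{remark}[Recovering the original theorem]\label{rem:full}
Our assumptions follow from Assumptions~1--3 of~\cite{liang2026}, which require initial distance at most $1/4$ and add a lower bound on the mass near $\tau_t^\star$. The original theorem also imposes a locality condition and smallness conditions on $\rho$ and $\eta/\rho$. One of these is $\rho\log(2T/\delta)\le1$, which gives $\rho\log(4T/\delta)\le2$ and hence $\rho\log(4T/\delta)\le\sqrt{2\rho\log(4T/\delta)}$. Theorem~\ref{thm:formal} therefore yields the original bound
\[
\mathcal E_t\le\mathcal O\bigg(\Big((1-c\rho)^t+\sqrt{\rho\log(4T/\delta)}+\eta^2/\rho^2\Big)^{\frac{1+\bg}2}+\sqrt{\frac{\log(2/\delta)}{n_2}}+\frac1{n_2}\bigg)
\]
with the same probability and with contraction constant $c=A/8$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:formal}}

We use the following deterministic lemma, proved in Appendix~\ref{app:power}.

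\begin{lemma}[Power Comparison]\label{lem:power}
Let $\Pp_0,\Pp_1$ be probability measures with $d\Pp_1=e^{\cS}d\Pp_0$. Suppose that $\cS\le M$ and $|\hS-\cS|\le r$ everywhere. If $\tau,\htau\in\mathbb R$ and $\Delta\ge0$ satisfy $\Pp_0(\cS>\tau)\le\Pp_0(\hS>\htau)+\Delta$, then
\[
\Pp_1(\hS\le\htau)-\Pp_1(\cS\le\tau)\le e^M\big[\Delta+2r\,\Pp_0(\tau-2r<\cS\le\tau)\big].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
On the event of Theorem~\ref{thm:tracking}, the Cauchy--Schwarz inequality gives
\[
\sup_{z\in\mathbb S^{d-1}}|\hS_t(z)-\cS_t(z)|
\le\kappa\big(3(1-A\rho/8)^t+256\sigma\big)\le K\sqrt{B_t}=:r,
\]
where $K=\kappa\big(3+256(16+C_\mu)/A\big)$. With $C_1=\max\{C_0,\varepsilon_0^{-\bg}\}$ in place of $C_0$, Assumption~\ref{as:margin} holds for every $\varepsilon\ge0$. In particular,\footnote{This is the only use of $\varepsilon_0$. In the local regime $2r\le\varepsilon_0$ considered in~\cite{liang2026}, one may take $C_1=C_0$.}
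\begin{equation}\label{eq:margin}
\Pp_0(|\cS_t-\tau_t^\star|\le2r)\le C_1(2r)^{\bg}.
\end{equation}

If $C_1(2r)^{\bg}\ge1$, then $\mathcal E_t\le1\le C_1^{1+1/\bg}(2r)^{1+\bg}$.

Otherwise $\hS_t$ is not identically zero, since that would force $|\cS_t|\le r$ and $|\tau_t^\star|\le r$, making the left side of~\eqref{eq:margin} equal to $1$. A nonzero linear function has a continuous distribution under a vMF law, so Theorem~\ref{thm:type1} applies. Except with conditional probability $\delta$, it gives $\Pp_0(\cS_t>\tau_t^\star)=\alpha\le\Pp_0(\hS_t>\htau_t)+\Delta$. Lemma~\ref{lem:power} and~\eqref{eq:margin} then yield
\[
\mathcal E_t\le e^{2\kappa}\big[\Delta+C_1(2r)^{1+\bg}\big].
\]
The total failure probability is at most $2\delta$, and substituting $r=K\sqrt{B_t}$ proves the claim in both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tracking}}\label{app:tracking}

\begin{proof}
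Fix a class and drop its index. Write $u_t=\hmu_t$, $e_t=u_t-\mu_t$ and $h=A\rho\in(0,1)$.

\paragraph{Step 1: A global recursion.}
Consider one update~\eqref{eq:update} from $u$ to $u'$ with batch mean $\bar z$. Put $y=(1-\rho)u+\rho\bar z=\|y\|u'$, and let $p=\bar z-\langle u,\bar z\rangle u$ be the tangential part of $\bar z$. Subtracting $u+\rho p=y+(1-\langle y,u\rangle)u$ from $u'=y+(1-\|y\|)u'$ gives
\[
u'-u-\rho p=(1-\|y\|)(u'-u)-\tfrac12\|y\|\,\|u'-u\|^2u,
\]
where we used $1-\langle u',u\rangle=\frac12\|u'-u\|^2$. Since $\|y\|\le1$, we have $\|u'-y\|=1-\|y\|\le\|y-u\|\le2\rho$. Hence $\|u'-u\|\le4\rho$, and the right side has norm at most $16\rho^2$.

At iteration $t$, \eqref{eq:batch} gives $\|p_t\|\le1$ and
\[
\E[p_t\mid\cF_t]=A\big(\mu_t-\langle u_t,\mu_t\rangle u_t\big)=A\big(-e_t+\tfrac12\|e_t\|^2u_t\big).
\]
The vectors $\xi_{t+1}=p_t-\E[p_t\mid\cF_t]$ are martingale differences of norm at most $2$, and
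\begin{equation}\label{eq:recursion}
e_{t+1}=(1-h)e_t+\tfrac h2\|e_t\|^2u_t+\rho\xi_{t+1}+R_t,\qquad
\|R_t\|\le16\rho^2+C_\mu\eta\le h\sigma .
\end{equation}
The last inequality uses $\rho\le\sqrt{\rho\log(4T/\delta)}$.

\paragraph{Step 2: The accumulated noise.}
Define $N_0=0$ and $N_{t+1}=(1-h)N_t+\rho\xi_{t+1}$. For fixed $t$, the vector $N_t=\sum_{s=1}^t\rho(1-h)^{t-s}\xi_s$ is a sum of martingale differences with norm bounds $b_s=2\rho(1-h)^{t-s}$, and $\sum_sb_s^2\le4\rho^2/h=4\rho/A$. By Pinelis's inequality (Lemma~\ref{lem:pinelis}),
\[
\Pp(\|N_t\|\ge\sigma)\le2e^{-A\sigma^2/(8\rho)}\le\frac{\delta}{2T}.
\]
So, with probability at least $1-\delta$, we have $\|N_t\|\le\sigma$ for both classes and all $t\le T$. We work on this event.

\paragraph{Step 3: A scalar induction.}
If $\sigma>1/64$, the theorem follows from $\|e_t\|\le2$. Suppose that $\sigma\le1/64$, and put $m_t=\|e_t-N_t\|+\sigma\ge\|e_t\|$. Subtracting the recursion for $N_t$ from~\eqref{eq:recursion} and taking norms gives
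\[
m_{t+1}\le(1-h)m_t+\tfrac h2m_t^2+2h\sigma .
\]
We claim that $m_t\le(1-h/8)^t\|e_0\|+16\sigma$. This holds at $t=0$. If it holds at $t$, then $m_t\le\frac32+\frac14=\frac74$, and so
\[
m_{t+1}\le(1-h/8)m_t+2h\sigma\le(1-h/8)^{t+1}\|e_0\|+16\sigma .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:power}}\label{app:power}

\begin{proof}
Let $L=\{\cS>\tau,\ \hS\le\htau\}$ and $G=\{\cS\le\tau,\ \hS>\htau\}$ be the rejections lost and gained by the plug-in test. We must bound $\Pp_1(L)-\Pp_1(G)$, and the hypothesis says that $\Pp_0(L)\le\Pp_0(G)+\Delta$. We may assume that $L$ is nonempty. Put $b=\sup_L\cS$, so that $\tau<b\le\min\{M,\htau+r\}$. On $G$,
\[
\tau\ge\cS>\htau-r\ge b-2r>\tau-2r .
\]
Therefore $G\subseteq\{\tau-2r<\cS\le\tau\}$ and, using $1-e^{-2r}\le2r$,
\[
\Pp_1(L)-\Pp_1(G)\le e^b\big(\Pp_0(G)+\Delta\big)-e^{b-2r}\Pp_0(G)\le e^M\big[\Delta+2r\,\Pp_0(G)\big].\qedhere
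\]
\end{proof}

\begin{remark}[The detection condition]
Zhao et al.~\cite[Section~2.1]{zhao2016} argue that a lower-mass condition is necessary, by considering a bounded band of likelihood-ratio values with zero null mass. This does not conflict with Lemma~\ref{lem:power}. Such a band also has zero mass under $\Pp_1$, so moving the threshold across it costs no power.
\end{remark}

\subsection{A Useful Lemma}

The following is the Euclidean case of \cite[Theorem~3.5]{pinelis1994}. We include Pinelis's argument for completeness.

\begin{lemma}[Pinelis]\label{lem:pinelis}
Let $D_1,\dots,D_n$ be martingale differences in $\mathbb R^d$ with $\|D_s\|\le b_s$, where the $b_s$ are constants and $\sum_sb_s^2\le V$. Then $\Pp(\|\sum_sD_s\|\ge x)\le2e^{-x^2/(2V)}$ for all $x>0$.
\end{lemma}

\begin{proof}
Let $\lambda=x/V$ and $g(w)=\cosh(\lambda\|w\|)$. This function is smooth, and its Hessian has eigenvalues $\lambda^2g(w)$ and $\lambda\sinh(\lambda\|w\|)/\|w\|\le\lambda^2g(w)$. If $\E D=0$ and $\|D\|\le b$, then $\psi(a)=\E g(w+aD)$ satisfies $\psi'(0)=0$ and $(\log\psi)''\le\psi''/\psi\le\lambda^2b^2$. Hence $\E g(w+D)\le e^{\lambda^2b^2/2}g(w)$. Applying this conditionally at each step gives $\E g(\sum_sD_s)\le e^{\lambda^2V/2}$. Markov's inequality now bounds the probability by $2e^{-\lambda x+\lambda^2V/2}=2e^{-x^2/(2V)}$.
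\end{proof}

\end{document}
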